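# Continual Learning in Homogeneous Deep Networks over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schliserman, Buzaglo, Evron and Soudry (2026) showed that, over a fixed number of iterations and as the regularization strength $\lambda$ vanishes, continual classification in homogeneous networks reduces to sequential margin projections. We describe the learner at every horizon, whenever these projections approach joint feasibility. The reduction persists for $\lambda^{-o(1)}$ iterations, and this range is sharp. If tasks keep recurring, the learner then follows a margin flow of the *joint* problem. For fixed small $\lambda$, its joint margin stays asymptotic to $\log(t/\lambda)$, and its direction approaches the KKT points of the joint max-margin problem. The results cover ReLU networks of any depth. The same tools give local linear convergence of the projections without smoothness and in arbitrary task orders. For smooth models, we improve the cyclic exponent by a factor proportional to the number of tasks, which is optimal.

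## 1 Introduction

A continual learner trains on one task at a time and must avoid forgetting the others. A standard remedy penalizes movement away from the previous parameters:

$$
\Theta_t\in\arg\min_\Theta\big\{\mathcal L_{\tau(t)}(\Theta)+\lambda\|\Theta-\Theta_{t-1}\|^2\big\}.
$$

Weak regularization exposes the geometry of this rule. For a single separable task, the limit $\lambda\downarrow0$ maximizes the margin, both in linear models (Rosset et al., 2004) and in homogeneous networks (Wei et al., 2019). For task sequences, it projects onto one margin set after another. Evron et al. (2023) proved this for linear models, and Schliserman et al. (2026) for homogeneous networks. The latter also showed that the projections can fail globally, but converge locally when the model is smooth. Subsequent work studies diagonal networks in a high-dimensional statistical setting (Karpel et al., 2026).

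The reduction for networks fixes the horizon before sending $\lambda$ to zero. It therefore does not say what happens to a learner that keeps training at a given $\lambda$. Moreover, the accompanying convergence theorem excludes ReLU activations. We address both issues, obtaining three regimes:

$$
\underbrace{\text{sequential projections}}_{t=\lambda^{-o(1)}}
\ \longrightarrow\
\underbrace{\text{joint margin flow}}_{t=\lambda^{-c}}
\ \longrightarrow\
\underbrace{\text{joint KKT points}}_{t\to\infty}.
$$

*Table 1: Guarantees for $M$ tasks. The last column gives the exponent after $k$ iterations on smooth models, up to absolute constants, with $\kappa$ as in Section 3.*

| | Models | Horizons described | Cyclic exponent |
|---|---|---|---|
| Evron et al. (2023) | Linear | $o\big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\big)$ | $k/(M^2\kappa^2)$ |
| Schliserman et al. (2026) | Homogeneous; rates need smoothness | Fixed | $k/(M^2\kappa^2)$ |
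| This work | Homogeneous, including ReLU | All, if the projections approach joint feasibility | $k/(M\kappa^2)$ |

**Summary of contributions.**

1. We extend the projection reduction to its sharp horizon and identify the dynamics that replace it (Theorem 1).
2. We prove local linear convergence of the projections for nonsmooth networks and arbitrary orderings (Theorem 4).
3. For smooth networks, we obtain the optimal cyclic exponent on a neighborhood whose size does not depend on $M$ (Proposition 3 and Theorem 5).
4. We bound the loss of the regularized learner at fixed $\lambda$, uniformly in time (Corollary 6).

## 2 Continual Classification in Homogeneous DNNs at Every Horizon

**Notation.** We write $[z]_+=\max\{z,0\}$, $\mathcal B_\delta(u)$ for a closed Euclidean ball, $d(u,\mathcal C)$ for the distance to a set, and $\partial$ for the Clarke subdifferential.

### 2.1 Setting: Continual Classification with Recurring Tasks

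**Learning setup.** Examples $(\mathbf x_i,y_i)$, $i\in[n]$, with $y_i=\pm1$, are partitioned into $M$ tasks with index sets $I_m$ of sizes $n_m$. For $\Theta\in\mathbb R^p$, let

$$
q_i(\Theta)=y_if(\mathbf x_i;\Theta),\qquad q=\min_i q_i,\qquad
\mathcal L_m=\frac1{n_m}\sum_{i\in I_m}\log(1+e^{-q_i}).
$$

The margin sets are $\mathcal C_m=\{\Theta:q_i(\Theta)\ge1\ \forall i\in I_m\}$, and $\mathcal C^\star=\bigcap_m\mathcal C_m$. Worst-case forgetting is measured by $[1-q]_+$. We assume the following throughout.

**Assumption 1.** Each $\mathcal C_m$ is nonempty. The functions $q_i$ are locally Lipschitz, positively homogeneous of degree $r\ge1$, and definable in a common o-minimal structure on the real field.

Semialgebraic functions are definable. The conditions on $q_i$ thus hold for bias-free fully connected and convolutional networks with ReLU, leaky ReLU, squared ReLU or max-pooling.

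**Orderings.** An ordering is any map $\tau:\{1,2,\dots\}\to[M]$. Put $T_0=0$, and let $T_{j+1}$ be the first time by which every task has appeared after $T_j$. We call $(T_j,T_{j+1}]$ an *epoch*, and let $N(t)$ count the epochs completed by time $t$. An ordering is *recurrent* if $\liminf_t N(t)/t>0$. The cyclic ordering has $N(t)=\lfloor t/M\rfloor$. The uniform i.i.d. ordering is almost surely recurrent, by the law of large numbers.

**The joint problem.** Let

$$
D(\Theta)=\operatorname{conv}\bigcup_{i:\,q_i(\Theta)=q(\Theta)}\partial q_i(\Theta).
$$

A *KKT point* of the joint max-margin problem $\min\{\|\Theta\|^2:q(\Theta)\ge1\}$ is a point $z$ with $q(z)=1$ and $z\in\mathbb R_+D(z)$.

A *margin flow* is a locally Lipschitz curve $X$, defined on an interval starting at $1$, with

$$
q(X(a))=a\quad\text{for all }a,\qquad X'(a)\in\mathbb R_+D(X(a))\quad\text{for almost all }a.
$$

We write $Z(a)=X(a)/a^{1/r}$ for its normalization. The flow is a version of the sweeping process of Moreau (1977) for the joint sets $\{q\ge a\}$.

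### 2.2 Fundamental Result: From Sequential Projections to Joint Margin Maximization

**Learning algorithms.** Set $L_0=\log(1/\lambda)$ and $L_t=\log(t/\lambda)$ for $t\ge1$. Fix $\bar\Theta_0$ with $q(\bar\Theta_0)\le1$. This includes zero initialization.

- **Algorithm 1 (regularized learning).** Start at $\Theta_0=L_0^{1/r}\bar\Theta_0$, and choose $\Theta_t\in\arg\min_\Theta\{\mathcal L_{\tau(t)}(\Theta)+\lambda\|\Theta-\Theta_{t-1}\|^2\}$.
- **Algorithm 2 (sequential projections).** Start at $\bar\Theta_0$, and choose $\bar\Theta_t\in\arg\min_{\Theta\in\mathcal C_{\tau(t)}}\|\Theta-\bar\Theta_{t-1}\|$.

A *run* is any sequence of such choices. We normalize the iterates of Algorithm 1 as

$$
z_t=\Theta_t/L_t^{1/r}.
$$

Fix an ordering, a sequence $\lambda\downarrow0$, and a run for each $\lambda$. Along a subsequence, there is a run of Algorithm 2 with

$$
z_t\to\bar\Theta_t\qquad\text{for every fixed }t. \tag{1}
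$$

This is the reduction of Schliserman et al. (2026, Theorem 1). Appendix B.1 includes a proof for our initialization.

**Theorem 1 (Weakly-Regularized CL at Every Horizon).** *Suppose the run $(\bar\Theta_t)$ in (1) has a cluster point in $\mathcal C^\star$. Then it converges to a point $\bar\Theta_\infty$, and the following holds along the same subsequence.*

**(a) Subpolynomial horizons.** *If $\log k(\lambda)=o(\log(1/\lambda))$, then*

$$
\max_{t\le k(\lambda)}\|z_t-\bar\Theta_t\|\to0.
$$

*If the ordering is also recurrent, then:*

**(b) Polynomial horizons.** *Along a further subsequence, there is a margin flow on $[1,\infty)$ with $X(1)=\bar\Theta_\infty$ such that, for every $c>0$,*

$$
\max_{L_0\le t\le\lambda^{-c}}\Big\|z_t-Z\Big(1+\frac{\log t}{\log(1/\lambda)}\Big)\Big\|\to0.
$$

*If $\bar\Theta_\infty$ is not a KKT point, the conclusion of (a) fails, even in direction, at $k=\lfloor\lambda^{-c}\rfloor$ for every $c>0$.*

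**(c) Unbounded horizons.** *There is a constant $C$ such that, for all small $\lambda$ and all $t\ge L_0$,*

$$
\big|q(\Theta_t)-\log(t/\lambda)\big|\le C\log\log(t/\lambda).
$$

*Moreover, $\sup_{t\ge L_0}\|z_t\|\to\|\bar\Theta_\infty\|$ as $\lambda\downarrow0$.*

**(d) The infinite horizon.** *For each fixed small $\lambda$, the norm $\|z_t\|$ converges as $t\to\infty$, and every cluster point of $(z_t)$ is a KKT point of the joint problem.*

By (c), after $\log(1/\lambda)$ iterations the normalized margin $q(\Theta_t)/\|\Theta_t\|^r$ never falls more than $o(1)$ below that of $\bar\Theta_\infty$. Section 4 verifies the cluster-point hypothesis in two settings.

The change of direction in (b) does occur. Take a linear model initialized at zero, and alternate between the positive examples $(1,0)$ and $(\frac12,\frac12)$. The projections stop at $(\frac32,\frac12)$, which is not a KKT point. The flow is $X(a)=(a+\frac12,a-\frac12)$, and $Z(a)\to(1,1)$.

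At fixed horizons we also obtain a rate, with no hypothesis on the projections.

**Proposition 2 (Rate at a Fixed Horizon).** *Let the $q_i$ be semialgebraic, and fix $k$. There are $C,\xi>0$ such that, for all small $\lambda$, every run of Algorithm 1 admits a run of Algorithm 2 with $\max_{t\le k}\|z_t-\bar\Theta_t\|\le C(\log(1/\lambda))^{-\xi}$.*

The proofs are in Appendix B.

**Comparison to prior work.** Lyu and Li (2020) established KKT limits for stationary training of homogeneous networks. Schechtman and Schreuder (2025) treated nonsmooth SGD through a differential inclusion driven by $D$, assuming that the normalized margin remains bounded away from zero. Jung et al. (2025) obtained the joint max-margin direction for sequential gradient descent on linear models. Here every task is solved to global optimality, the effective step size $1/(2\lambda)$ diverges, and persistence of the margin is a conclusion. Our final passage from a limiting flow to KKT points follows the Lyapunov method of Benaïm et al. (2005) and Davis et al. (2020).

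**Proof sketch of Theorem 1.** Both algorithms move by nonnegative combinations of margin subgradients at the *new* iterate. Our main lemma concerns any such sequence that starts near a feasible point $w$ and puts little weight on margins exceeding those of $w$. Its total length is proportional to its initial distance from $w$ plus that small weight, however many steps it takes.

Up to time $k$, Algorithm 1 puts negligible weight on margins much above $L_k$. The lemma therefore applies with a rescaled iterate as $w$, which gives (a). Bounded total weight also forces an epoch in which every example receives weight $O(1/k)$. All margins are then at least about $L_k$, which gives the estimate in (c) as long as $z_t$ stays bounded. Compactness on the clock $L_t$ produces margin flows. These cannot increase the normalized norm, so $z_t$ stays bounded forever.

## 3 Convergence Analysis without Set Regularity

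Write $d_t=d(\bar\Theta_t,\mathcal C^\star)$. Given $\Theta^\star\in\mathcal C^\star$ and a local Lipschitz constant $G$ of the $q_i$, put $\kappa=G\|\Theta^\star\|/r$. Near $\Theta^\star$, forgetting is at most $Gd_t$.

### 3.1 Challenges: Reentrant Corners

The analysis of Schliserman et al. (2026), building on Dao and Phan (2019), requires the margin sets to be nearly convex locally. Outward unit normals $\mathbf n$ at $v$ must satisfy $\langle\mathbf n,w-v\rangle\le\varepsilon\|w-v\|$ for nearby feasible $v,w$, with $\varepsilon$ small.

ReLU models violate this at every radius. In the set $\{[\theta_1]_++[\theta_2]_+\ge1\}$, the choices $v=(1,-s)$, $w=(1-s,s)$ and $\mathbf n=(-1,0)$ force $\varepsilon\ge1/\sqrt5$. Drusvyatskiy et al. (2015) dispense with such regularity for two transversal sets. We need to handle any number of sets, in any order.

### 3.2 Lower Bound: The Best Possible Cyclic Exponent

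The classical example of two lines at a small angle provides the benchmark.

**Proposition 3.** *For every $M\ge2$ and $\kappa\ge2$, there is a linear instance with this value of $\kappa$ for which cyclic projections, from suitable infeasible points arbitrarily near $\Theta^\star$, satisfy*

$$
d_k\ge\exp\big(-8k/(M\kappa^2)\big)\,d_0\qquad\text{whenever }M\mid k.
$$

### 3.3 Upper Bounds via Trajectory Length

In the expectation bounds, ties are broken measurably and without knowledge of future tasks.

**Theorem 4 (Linear Convergence for Nonsmooth Homogeneous Models).** *For every $R>0$ there are $\delta,C,H>0$ with the following property. Suppose $\|\bar\Theta_0-\Theta^\star\|\le\delta$ for some $\Theta^\star\in\mathcal C^\star$ of norm at most $R$. Then every run of Algorithm 2 has length at most $Cd_0$, and:*

- **Any ordering:** $\ d_k\le Ce^{-N(k)/H}d_0$.
- **Uniform i.i.d. ordering:** $\ \mathbb E d_k\le Ce^{-k/(MH)}d_0$.

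**Theorem 5 (Optimal Rate for Smooth Homogeneous Models).** *Let $\Theta^\star\in\mathcal C^\star$ and $R=\|\Theta^\star\|$. Suppose each $q_i$ is $G$-Lipschitz and $\beta$-smooth on $\mathcal B_{8\delta}(\Theta^\star)$, where*

$$
0<\delta\le\min\Big\{\frac Rr,\ \frac r{200\beta R}\Big\}.
$$

*If $\|\bar\Theta_0-\Theta^\star\|\le\delta$, every run has length at most $24\kappa d_0$, and both rates in Theorem 4 hold with $C=6$ and $H=192\kappa^2$.*

Here $\beta$-smooth means that the first-order Taylor error between $u$ and $v$ is at most $\frac\beta2\|u-v\|^2$. The proofs are in Appendix C.

**Remark (Comparison to the earlier rate).** Schliserman et al. (2026) state the cyclic exponent $k/(4M^2\kappa^2)$, on a radius of order $r/(\beta RM^2\kappa^2)$. Up to absolute constants, Theorem 5 gains a factor $M$ in the exponent, matching Proposition 3. For $r\ge2$ it also gains a factor $M^2\kappa^2$ in the radius. Indeed, smoothness along the ray through $\Theta^\star$ gives $\beta\ge r(r-1)/R^2$, so the condition $\delta\le R/r$ is then redundant.

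**Proof sketch.** Around any point, a definable function is approximately conic outside a bounded range of logarithmic scales. On an annulus where it is nearly conic, a projection moves outward by only a small fraction of its weight. By Euler's identity, the same step advances in a fixed direction by a definite fraction of its weight. These two facts prevent the trajectory from crossing the annulus. Its remaining length is therefore $O(d_t)$, while each epoch spends length $\Omega(d_t)$.

## 4 Extension: Guarantees at a Fixed Regularization Strength

When every projection run reaches joint feasibility in the limit, Theorem 1 yields a guarantee with no subsequences.

**Corollary 6.** *Fix a recurrent ordering. Suppose that either*

1. *$\bar\Theta_0$ satisfies the hypothesis of Theorem 4 or Theorem 5; or*
2. *there are a unit vector $v$ and $\gamma>0$ with $\langle g,v\rangle\ge\gamma$ for all $i$, $\Theta$ and $g\in\partial q_i(\Theta)$.*

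*Then there are $\lambda_0,C>0$ such that every run of Algorithm 1 with $\lambda<\lambda_0$ satisfies*

$$
\max_m\mathcal L_m(\Theta_t)\le\frac\lambda t\Big(\log\frac t\lambda\Big)^C
\qquad\text{for all }t\ge\log\frac1\lambda,
$$

*and every cluster point of $(z_t)$ is a joint KKT point.*

The first case covers finetuning a ReLU network of any depth from near a joint solution. The second allows zero initialization. On linearly separable data, it holds for linear models and for two-layer leaky-ReLU networks with fixed nonzero output weights. See Appendix D.

## 5 Discussion

**The order of limits.** Sending $\lambda\downarrow0$ first selects a feasible point determined by the task history. Sending $t\to\infty$ first selects KKT points of the joint problem. Theorem 1 connects the two through the parameter $\log t/\log(1/\lambda)$.

**Scope.** Projection runs can stay away from $\mathcal C^\star$, as the lower bound of Schliserman et al. (2026) shows. We make no long-horizon claim about such runs. We also do not prove that the cluster point in Theorem 1(d) is unique. The constants in Theorem 4 depend on the model and data, and are not explicit.

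**Regression.** Our arguments need nonnegative multipliers, which equality constraints do not provide. For linear regression on the two examples $(1,\pm\varepsilon)$ with labels $1$, we have $\kappa^2=1+\varepsilon^2$. Yet alternating projections contract by only $(1-\varepsilon^2)/(1+\varepsilon^2)$ per step. A regression rate in terms of $\kappa$, $M$ and the labels, such as the one stated by Schliserman et al. (2026), therefore needs a further conditioning assumption.

## Appendix A. Geometric Tools

We use the sum and chain rules, upper semicontinuity of $\partial$, and the Fritz John multiplier rule from Clarke (1983), together with the following facts.

**(F1)** Sets described by first-order formulas in definable data are definable. This includes the graph of $\partial q_i$ and the set of KKT points. A definable family of nonempty sets has a definable selection. In a definable family of real functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, with the function $C^1$ and monotone on each interval (van den Dries and Miller, 1996, Section 4).

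**(F2)** Along an absolutely continuous curve $v$, almost everywhere, $(q_i\circ v)'=\langle g,v'\rangle$ for all $g\in\partial q_i(v)$ (Davis et al., 2020, Theorem 5.8). The same identity follows for $q$ and all $g\in D(v)$. Indeed, the nonnegative function $(q_i-q)\circ v$ has zero derivative wherever it vanishes and is differentiable.

**(F3)** For $c>0$, $\partial q_i(cv)=c^{r-1}\partial q_i(v)$. Also, $\langle g,v\rangle=rq_i(v)$ for all $g\in\partial q_i(v)$. These identities follow by differentiation, taking limits, and taking convex hulls (see Lyu and Li, 2020).

### A.1 A Trapping Lemma

Definable Lipschitz functions are semismooth at each point (Bolte et al., 2009), but the radius on which this holds is not uniform. We instead find a suitable annulus within a uniform factor of any prescribed radius. The idea of counting bad scales comes from quantitative differentiation (Cheeger, 2012).

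**Lemma A.1 (Good annuli).** *For $R,\varepsilon>0$ there is $\Lambda>5$ with the following property. If $\|w\|\le R$ and $0<\sigma\le1/\Lambda$, then some $\rho\in[\sigma,\Lambda\sigma/5]$ satisfies*

$$
\langle g,v-w\rangle\le q_i(v)-q_i(w)+\varepsilon\|v-w\| \tag{2}
$$

*whenever $\rho\le\|v-w\|\le5\rho$, $i\in[n]$ and $g\in\partial q_i(v)$.*

*Proof.* Let $G$ be a Lipschitz constant of all $q_i$ on $\mathcal B_{R+2}(0)$, and fix $i$. Call $\rho\in(0,1]$ *bad* if (2) fails for some $v$ with $\|v-w\|=\rho$ and some $g\in\partial q_i(v)$. Choose such a point $v=w+\rho e(\rho)$ definably in $(w,\rho)$, and set

$$
\psi(\rho)=\frac{q_i(w+\rho e(\rho))-q_i(w)}\rho.
$$

Then $\|e\|=1$ and $|\psi|\le G$. By (F1), the bad radii split into at most $P$ points and open intervals, with $P$ independent of $w$ and $i$, such that $\psi$ and all coordinates of $e$ are $C^1$ and monotone on each interval.

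On such an interval, (F2) gives $\psi+\rho\psi'=\langle g,e+\rho e'\rangle$ almost everywhere, for every $g\in\partial q_i(v)$. Taking a violating $g$, we get

$$
\varepsilon<\langle g,e\rangle-\psi\le\rho\big(|\psi'|+G\|e'\|_1\big).
$$

Divide by $\rho$ and integrate. By monotonicity, the interval has logarithmic length at most $\ell=2G(p+1)/\varepsilon$.

Hence the values of $\log\rho$ for which $[\rho,5\rho]$ contains a radius that is bad for some $i$ have measure at most $nP(\ell+\log5)$. Choose $\log(\Lambda/5)$ larger than this. ∎

**Definition A.2.** A sequence $u_0,\dots,u_k$ is *$(w,\eta)$-admissible* if there are weights $\alpha_{t,i}\ge0$ and $g_{t,i}\in\partial q_i(u_t)$ such that

$$
u_t-u_{t-1}=\sum_i\alpha_{t,i}g_{t,i},\qquad
\|u_t-u_{t-1}\|\le\|u_{t-1}-w\|+\eta,
$$

and

$$
\sum_t\ \sum_{i:\,q_i(u_t)>q_i(w)}\alpha_{t,i}\le\eta.
$$

Write $A_t=\sum_i\alpha_{t,i}$. The *cost* of step $t$ is $A_t+\|u_t-u_{t-1}\|$.

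**Lemma A.3 (Trapping).** *For every $R>0$ there are $\delta_R>0$ and $C_R\ge1$ with the following property. Let $w\in\mathcal C^\star$ with $\|w\|\le R$. Every $(w,\eta)$-admissible sequence with $\sigma:=\|u_0-w\|+\eta\le\delta_R$ has total cost at most $C_R\sigma$.*

*Proof.* Let $G\ge1$ be a Lipschitz constant on $\mathcal B_{R+2}(0)$, and put $\delta'=r/(2(r+1)G)$. If $\|v-w\|\le\delta'$ and $g\in\partial q_i(v)$, then (F3) gives

$$
\langle g,w\rangle=rq_i(v)-\langle g,v-w\rangle\ge r-(r+1)G\delta'=r/2. \tag{3}
$$

Take $\Lambda$ from Lemma A.1 with $\varepsilon=r/(24R)$, and set $\delta_R=\delta'/(2G\Lambda)$. We may assume $\sigma>0$, since the case $\sigma=0$ follows by using arbitrarily small $\eta>0$. Lemma A.1, applied to $2G\sigma$, gives a good annulus with

$$
2G\sigma\le\rho,\qquad 5\rho\le2G\Lambda\sigma\le\delta'.
$$

Write $\rho_t=\|u_t-w\|$, so that $\rho_0\le\rho/2$ and $G\eta\le\rho/2$. Whenever $\rho_1,\dots,\rho_T\le5\rho$, inequality (3) yields

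$$
\sum_{t\le T}A_t\le\frac2r\langle u_T-u_0,w\rangle\le\frac{12R\rho}r. \tag{4}
$$

Suppose there is a first time $T$ with $\rho_T>2\rho$. Then $\rho_T\le2\rho_{T-1}+\eta\le5\rho$, so (4) applies. Let $S<T$ be the last time with $\rho_S\le\rho$. For $S<t\le T$, the point $u_t$ lies in the good annulus. Convexity of the norm and (2) give

$$
\rho_t-\rho_{t-1}\le\frac{\langle u_t-u_{t-1},u_t-w\rangle}{\rho_t}
\le\varepsilon A_t+G\sum_{i:\,q_i(u_t)>q_i(w)}\alpha_{t,i}.
$$

Summing gives $\rho<12\varepsilon R\rho/r+G\eta\le\rho$, a contradiction.

Thus (4) holds for every $T$. The total cost is at most $12(1+G)R\rho/r$, and $\rho\le G\Lambda\sigma$. ∎

**Lemma A.4 (Projection steps).** *Every step of Algorithm 2 has the form*

$$
\bar\Theta_t-\bar\Theta_{t-1}=\sum_i\alpha_{t,i}g_{t,i},\qquad
\alpha_{t,i}\ge0,\quad g_{t,i}\in\partial q_i(\bar\Theta_t),
$$

*where $\alpha_{t,i}>0$ only if $q_i(\bar\Theta_t)=1$. Every segment of a run is $(w,0)$-admissible for every $w\in\mathcal C^\star$.*

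*Proof.* The Fritz John rule (Clarke, 1983, Theorem 6.1.1) gives this identity with an additional multiplier $\alpha_0\ge0$ on the left, where the multipliers are not all zero. If $\alpha_0=0$, taking the inner product with $\bar\Theta_t$ gives $r\sum_i\alpha_{t,i}=0$, a contradiction. We may therefore normalize $\alpha_0=1$.

For $w\in\mathcal C^\star$, an index with $q_i(\bar\Theta_t)>q_i(w)\ge1$ has zero weight. The step bound holds because $w\in\mathcal C_{\tau(t)}$. ∎

### A.2 Margin Flows

**Lemma A.5.** *The KKT points have finitely many distinct norms. Along a margin flow, $\|Z\|$ is nonincreasing. If it is constant on a nondegenerate interval, then $Z$ is constant there and equals a KKT point.*

*Proof.* If the definable set of KKT norms were infinite, it would contain an interval. By (F1), there would be a $C^1$ curve $z(\rho)$ of KKT points with $\|z(\rho)\|=\rho$. Write $z=\mu g$ with $g\in D(z)$. Since $q(z)\equiv1$, (F2) gives $\rho=\langle z,z'\rangle=\mu\langle g,z'\rangle=0$ almost everywhere, which is impossible.

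For a flow, write $X'=\mu g$ with $g\in D(X)$. Almost everywhere, (F2) gives $\langle g,X'\rangle=1$, so $\|X'\|^2=\mu$. By (F3), $\langle X',X\rangle=\mu ra$. Since

$$
Z'=a^{-1/r}X'-\frac Z{ra},
$$

we obtain $\langle X',Z'\rangle=0$. Taking the inner product of the last display with $Z'$ gives

$$
(\|Z\|^2)'=-2ra\|Z'\|^2.
$$

If $\|Z\|$ is constant on an interval, then $Z'=0$ there. Hence $Z=ra^{1-1/r}X'\in\mathbb R_+D(Z)$, while $q(Z)=1$. ∎

## Appendix B. Proofs for Section 2.2

Working *at scale* $L\ge e$ means setting $u_t=\Theta_t/L^{1/r}$. With $m=\tau(t)$, the point $u_t$ minimizes

$$
\frac{\mathcal L_m(L^{1/r}u)}{\lambda L^{2/r}}+\|u-u_{t-1}\|^2. \tag{5}
$$

Stationarity gives $u_t-u_{t-1}=\sum_i\alpha_{t,i}g_{t,i}$ with $g_{t,i}\in\partial q_i(u_t)$, where

$$
\alpha_{t,i}=\frac{L^{1-2/r}}{2\lambda n_m(1+e^{q_i(\Theta_t)})}\quad\text{for }i\in I_m, \tag{6}
$$

and all other weights vanish. We have $L^{-1}\le L^{1-2/r}\le L$ and $k/\lambda=e^{L_k}$. Thus, for every level $Q$,

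$$
\sum_{t\le k}\ \sum_{i:\,q_i(\Theta_t)>Q}\alpha_{t,i}\le Le^{L_k-Q}. \tag{7}
$$

### B.1 Fixed Horizons

*Proof of (1) and Proposition 2.* Fix $k$ and use the scale $L=L_0$. Compare $u_t$ in (5) with a point of $\mathcal C_m$ nearest to $u_{t-1}$:

$$
\frac{\mathcal L_m(\Theta_t)}{\lambda L^{2/r}}+\|u_t-u_{t-1}\|^2\le d(u_{t-1},\mathcal C_m)^2+L^{-2/r}.
$$

By induction, $u_1,\dots,u_k$ are bounded uniformly over small $\lambda$ and all runs. Hence $\mathcal L_m(\Theta_t)=O(\lambda L^{2/r})$, so $q_i(u_t)\ge1-O(\log L/L)$ for $i\in I_m$. Consequently,

$$
E(u_1,\dots,u_k):=\sum_{t=1}^k\Big(\max_{i\in I_{\tau(t)}}[1-q_i(u_t)]_+
+\big[\|u_t-u_{t-1}\|^2-d(u_{t-1},\mathcal C_{\tau(t)})^2\big]_+\Big)
$$

is $O(L^{-2/r}+\log L/L)$. The function $E$ is continuous and vanishes exactly on the $k$-step projection runs from $u_0=\bar\Theta_0$. Also, $\|z_t-u_t\|=O(1/L)$ for $t\le k$. Compactness and a diagonal argument prove (1).

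The Łojasiewicz inequality states that continuous semialgebraic functions $E,\varphi$ on a compact semialgebraic set, with $E^{-1}(0)\subseteq\varphi^{-1}(0)$, satisfy $|\varphi|\le C|E|^\theta$ for some $C,\theta>0$ (Bochnak et al., 1998, Corollary 2.6.7). Taking $\varphi$ to be the distance to $E^{-1}(0)$ proves Proposition 2. ∎

### B.2 Subpolynomial Horizons

**Lemma B.1 (Cost of a time window).** *For every $R>0$ there are $b_0,C_1>0$, with $C_1b_0\le1$, such that the following holds. Suppose $1\le s\le k$, $L_s\ge e$, $\|z_s\|\le R$, and*

$$
b(s,k):=\frac{[L_k-q(\Theta_s)]_++\log L_s}{L_s}\le b_0.
$$

*Then, at scale $L_s$, the steps in $(s,k]$ have total cost at most $C_1b(s,k)$.*

*Proof.* Write $L=L_s$ and $b=b(s,k)$, and require $b_0\le1/4$. Put $h=(L_k+2\log L)/L\ge1$. Then $h-q(z_s)\le2b$, so $q(z_s)\ge1/2$. The point

$$
w=\max\{1,h/q(z_s)\}^{1/r}z_s
$$

satisfies $q(w)\ge h$, $\|w-z_s\|\le4Rb$ and $\|w\|\le2R$.

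By (7) with $Q=Lh$, the indices with $q_i(u_t)>q_i(w)$ have total weight at most $1/L$. Comparing with $w$ in (5) gives

$$
\|u_t-u_{t-1}\|^2\le\|u_{t-1}-w\|^2+\frac{e^{-Lh}}\lambda\le\|u_{t-1}-w\|^2+L^{-2}.
$$

Thus $u_s,\dots,u_k$ is $(w,1/L)$-admissible, and $1/L\le b$. Lemma A.3 gives the claim with $C_1=(4R+1)C_{2R}$ and $b_0$ sufficiently small. ∎

*Proof of Theorem 1(a).* Let $w\in\mathcal C^\star$ be a cluster point. Apply Lemmas A.3 and A.4 from times at which $\bar\Theta_t$ is arbitrarily close to $w$. This shows that $\bar\Theta_t\to w=:\bar\Theta_\infty$. A projection that moves has an active constraint, so $q(\bar\Theta_t)\le1$ for every $t$. Hence $q(\bar\Theta_\infty)=1$.

For the rest of this appendix, fix $R=1+\sup_t\|\bar\Theta_t\|$ and the corresponding $b_0,C_1$. Let $G\ge1$ be a Lipschitz constant on $\mathcal B_{R+2}(0)$.

Take any fixed $s\ge1$ with $1-q(\bar\Theta_s)<b_0$. We may assume $k(\lambda)\ge s$. Since $L_{k(\lambda)}/L_s\to1$, (1) gives $b(s,k(\lambda))\to1-q(\bar\Theta_s)$. Lemma B.1 and (1) then imply

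$$
\limsup_{\lambda\downarrow0}\max_{t\le k(\lambda)}\|z_t-\bar\Theta_t\|
\le C_1\big(1-q(\bar\Theta_s)\big)+\sup_{t\ge s}\|\bar\Theta_t-\bar\Theta_s\|.
$$

The right side vanishes as $s\to\infty$. ∎

### B.3 Longer Horizons

From now on the ordering is recurrent, and all runs belong to the subsequence in (1). Call a time $k$ *controlled* if $k\ge L_0$ and $\|z_t\|\le R$ for all $t<k$.

**Lemma B.2 (Margin growth).** *Let $C_2=3+3GC_1$. For all small $\lambda$, every controlled time $k$ satisfies*

$$
\|z_k\|\le R+1,\qquad |q(\Theta_k)-L_k|\le C_2\log L_k.
$$

*Proof.* Choose $\nu\in(0,1]$ with $N(t)\ge\nu t$ for all large $t$. Fix $t_0\ge1$ with $1-q(\bar\Theta_{t_0})<b_0$. We induct on $k$. Every smallness condition on $\lambda$ below is independent of $k$.

*Choosing a window.* If $\lfloor\nu k/4\rfloor<L_0$, put $s=t_0$. Then $k=O(L_0)$, so

$$
b(s,k)=1-q(\bar\Theta_{t_0})+o(1)\le b_0.
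$$

Otherwise put $s=\lfloor\nu k/4\rfloor$. This time is controlled, so the induction hypothesis gives

$$
b(s,k)\le\frac{\log(8/\nu)+(C_2+1)\log L_s}{L_s}\le b_0.
$$

In both cases, $s\le\nu k/4$ and $L_s\ge L_k/2$ for small $\lambda$. By Lemma B.1, the window $(s,k]$ costs at most $1$ at scale $L_s$. In particular, $\|z_k\|\le R+1$.

*Lower bound.* The window contains at least $N(k)-s\ge\nu k/2$ complete epochs. One of them, $(T,T']$, costs at most $2/(\nu k)$. Every example $i$ is trained on at some time $t$ in this epoch. At that time, (6) gives

$$
1+e^{q_i(\Theta_t)}\ge\frac{\nu e^{L_k}}{4nL_k}.
$$

Since $L_s\le L_k=L_0+\log k\le2k$, the cost of the epoch also gives

$$
|q_i(\Theta_t)-q_i(\Theta_T)|\le\frac{2GL_s}{\nu k}\le\frac{4G}\nu.
$$

Hence $q(\Theta_T)\ge L_k-2\log L_k$ for small $\lambda$. It follows that $b(T,k)\le3\log L_k/L_T\le b_0$. A second application of Lemma B.1 yields

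$$
q(\Theta_k)\ge q(\Theta_T)-GL_TC_1b(T,k)\ge L_k-(2+3GC_1)\log L_k.
$$

*Upper bound.* Let $S\le k$ be the last time with $q(\Theta_S)\le L_k+2\log L_k$. It exists because $q(\Theta_0)\le L_0$. At scale $L_k$, all iterates up to time $k$ lie in $\mathcal B_{R+1}(0)$. By (7), the steps in $(S,k]$ have total weight at most $1/L_k$. Thus $\|u_k-u_S\|\le G/L_k$, and

$$
q(\Theta_k)\le q(\Theta_S)+G^2\le L_k+3\log L_k. \qquad\blacksquare
$$

In the next two lemmas, $j$ indexes runs whose values $\lambda_j$ are small enough for Lemma B.2. These values need not tend to zero.

**Lemma B.3 (Compactness).** *Let $s_j\le k_j$ be controlled times with $L_{s_j}\to\infty$ and $L_{k_j}/L_{s_j}\to\bar a<\infty$. Along a subsequence, there is a margin flow on $[1,\bar a]$ with*

$$
\max_{s_j\le t\le k_j}\big\|z_t-Z(\min\{L_t/L_{s_j},\bar a\})\big\|\to0.
$$

*Proof.* Work at scale $L=L_{s_j}$, and write $a_t=L_t/L$. All times in $[s_j,k_j]$ are controlled. By Lemma B.2, uniformly on this range, $u_t$ is bounded, $q(u_t)=a_t+o(1)$, and $b(s,t)\le a_t-a_s+o(1)$ for $s\le t$.

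Changing from scale $L_s$ to scale $L$ multiplies costs by at most a bounded factor. Lemma B.1 therefore gives a constant $C_3$ such that

$$
\text{the cost of }(s,t]\text{ is at most }C_3(a_t-a_s)+o(1) \tag{8}
$$

uniformly over windows with $a_t-a_s\le b_0/2$.

The grid $(a_t)$ has mesh at most $1/L\to0$. By (8) and the Arzelà–Ascoli argument, the interpolants $a_t\mapsto u_t$ converge uniformly along a subsequence. Their limit $X$ is $C_3$-Lipschitz and satisfies $q(X(a))=a$. It remains to verify the inclusion for $X'$.

Let $X$ be differentiable at $a\in(1,\bar a)$, and fix $\zeta>0$. Call $i$ active if $q_i(X(a))=a$. There are $\gamma>0$ and a neighborhood $U$ of $X(a)$ on which:

- every inactive $i$ has $q_i>a+2\gamma$;
- every active $i$ has $\partial q_i\subseteq D_\zeta:=D(X(a))+\mathcal B_\zeta(0)$.

For small $h\in(0,\gamma)$ and large $j$, all $u_t$ with $a<a_t\le a+h$ lie in $U$. By (7), these steps put total weight at most $Le^{-\gamma L}\to0$ on inactive indices. By (8), their total weight is at most $C_3h+o(1)$. Subgradients are bounded, and $D_\zeta$ is convex and compact. Summing the steps and letting $j\to\infty$ therefore gives

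$$
\frac{X(a+h)-X(a)}h\in[0,C_3]\,D_\zeta.
$$

Let $h\downarrow0$, and then $\zeta\downarrow0$. ∎

**Lemma B.4 (No upward crossings).** *Suppose $\varrho$ is not the norm of a KKT point. There is no sequence of runs and controlled times $s_j<k_j$, with $L_{s_j}\to\infty$, such that*

$$
\limsup_j\|z_{s_j}\|<\varrho,\qquad
\max_{s_j\le t<k_j}\|z_t\|\le\varrho<\|z_{k_j}\|.
$$

*Proof.* Suppose there is. Let $s'_j\ge s_j$ be the first time with $L_{s'_j}\ge L_{k_j}/2$. For large $j$, we have $s'_j<k_j$. Pass to a subsequence on which either always $s'_j=s_j$ or always $s'_j>s_j$, and on which $L_{k_j}/L_{s'_j}$ converges. Lemma B.3, applied to $[s'_j,k_j]$, gives a flow with $\|Z(\bar a)\|\ge\varrho$.

In the first case, $\|Z(1)\|<\varrho$, contradicting Lemma A.5. In the second case, $\bar a=2$ and $\|Z(1)\|\le\varrho$. Then $\|Z\|\equiv\varrho$, so Lemma A.5 gives a KKT point of norm $\varrho$, again a contradiction. ∎

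*Proof of Theorem 1(c).* Put $s=\lceil L_0\rceil$. By (a), this time is controlled for small $\lambda$, and $z_s\to\bar\Theta_\infty$. Take any $\varrho\in(\|\bar\Theta_\infty\|,R)$ that is not a KKT norm.

For small $\lambda$, a first time after $s$ at which $\|z_t\|>\varrho$ would be controlled. By Lemma B.4, such a time cannot exist for arbitrarily small $\lambda$. Thus, for all small $\lambda$, we have $\sup_{t\ge L_0}\|z_t\|\le\varrho$, and every $t\ge L_0$ is controlled. Lemma B.2 gives the margin estimate. By Lemma A.5, we may take $\varrho$ arbitrarily close to $\|\bar\Theta_\infty\|$, which proves the norm statement. ∎

*Proof of Theorem 1(b).* Apply Lemma B.3 with $s=\lceil L_0\rceil$ and $k=\lfloor\lambda^{-c}\rfloor$, for $c=1,2,\dots$, and diagonalize. Since $L_s/L_0\to1$ and $z_s\to\bar\Theta_\infty$, this gives the required flow.

If $\bar\Theta_\infty$ is not a KKT point, Lemma A.5 gives $\|Z(1+c)\|<\|\bar\Theta_\infty\|$ for all $c>0$. Both points have margin $1$, so their directions differ. At $k=\lfloor\lambda^{-c}\rfloor$, we have $z_k\to Z(1+c)$, whereas $\bar\Theta_k\to\bar\Theta_\infty$. ∎

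*Proof of Theorem 1(d).* Fix $\lambda$ small enough that Lemma B.2 applies and every $t\ge L_0$ is controlled. If $\liminf_t\|z_t\|<\limsup_t\|z_t\|$, choose a level $\varrho$ strictly between them that is not a KKT norm. Take times $s_j\to\infty$ realizing the lower limit, and let $k_j$ be the first subsequent crossings of $\varrho$. These contradict Lemma B.4, so $\|z_t\|$ converges.

Now suppose $z_{s_j}\to z$ with $s_j\to\infty$. Lemma B.3, with $k_j=s_j^2$, gives a flow on $[1,2]$ starting at $z$ along which $\|Z\|$ is constant. By Lemma A.5, $z$ is a KKT point. ∎

## Appendix C. Proofs for Section 3

### C.1 The Lower Bound

*Proof of Proposition 3.* Put $h=\sqrt{\kappa^2-1}>1$. Give tasks $1,\dots,M-1$ the positive example $(1,h)$, and task $M$ the positive example $(1,-h)$. Take $\Theta^\star=(1,0)$, so that $G\|\Theta^\star\|/r=\kappa$.

The set $\mathcal C^\star-\Theta^\star$ is the cone generated by $(h,1)$ and $(h,-1)$. For $\sigma>0$, the vectors $-\sigma(h,\pm1)$ lie in its polar cone. Thus $\Theta^\star$ is the feasible point nearest to $\Theta^\star-\sigma(h,\pm1)$.

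Start at $\Theta^\star-\sigma(h,1)$. Each projection that moves switches between the two signs and multiplies $\sigma$ by $1-2/\kappa^2$. There are two such projections per cycle. Hence

$$
d_{jM}=(1-2/\kappa^2)^{2j}d_0\ge e^{-8j/\kappa^2}d_0. \qquad\blacksquare
$$

### C.2 The Upper Bounds

**Lemma C.1 (From length to rate).** *Let $K_1,K_2,K_3\ge1$. Suppose every run from $\bar\Theta_0$, in every ordering, satisfies*

$$
\sum_{t>s}\|\bar\Theta_t-\bar\Theta_{t-1}\|\le K_1d_s,\qquad
d_s\le K_2\max_m d(\bar\Theta_s,\mathcal C_m),\qquad
\sup_{t\ge s}d_t\le K_3d_s
$$

*for all $s$. Then both rates in Theorem 4 hold with $H=K_1K_2$ and $C=eK_3$.*

*Proof.* First suppose a nonnegative sequence satisfies $\sum_{l\ge j}\sigma_l\le H\sigma_j$ for all $j$. We claim that

$$
\min_{j\le J}\sigma_j\le e^{1-J/H}\sigma_0. \tag{9}
$$

This is immediate if $J\le H$. Otherwise, successive tail sums contract by a factor $1-1/H$, so the $j$th tail is at most $H\sigma_0e^{-j/H}$. Averaging the $\lceil H\rceil$ terms ending at $J$ proves (9).

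For the deterministic bound, replace the ordering after time $k$ by a cyclic one. Every epoch visits every margin set, so $d_{T_j}$ is at most $K_2$ times the length travelled during $(T_j,T_{j+1}]$. Hence $\sum_{l\ge j}d_{T_l}\le Hd_{T_j}$. Apply (9), together with $d_k\le K_3\min_{j\le N(k)}d_{T_j}$.

For the random ordering,

$$
\mathbb E\|\bar\Theta_{t+1}-\bar\Theta_t\|=\frac1M\sum_m\mathbb E\,d(\bar\Theta_t,\mathcal C_m)\ge\frac{\mathbb E d_t}{MK_2}.
$$

Thus $\sum_{t\ge s}\mathbb Ed_t\le MH\,\mathbb Ed_s$. Apply (9) with $MH$ in place of $H$, and use $\mathbb Ed_k\le K_3\min_{s\le k}\mathbb Ed_s$. ∎

We also need an error bound. If $1/2\le q(u)<1$, then $u/q(u)^{1/r}\in\mathcal C^\star$. Therefore

$$
d(u,\mathcal C^\star)\le\|u\|\big(q(u)^{-1/r}-1\big)
\le\frac{2\|u\|}r\big(1-q(u)\big)
\le\frac{2G\|u\|}r\max_m d(u,\mathcal C_m), \tag{10}
$$

provided $G$ is a Lipschitz constant on a ball containing $u$ and its projections.

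*Proof of Theorem 4.* Let $K_1=C_{R+1}$, and let $G\ge1$ be a Lipschitz constant on $\mathcal B_{R+2}(0)$. Choose $\delta$ so that

$$
2(1+K_1)\delta\le\min\{\delta_{R+1},\,1/(2G)\}.
$$

By Lemmas A.3 and A.4 with $w=\Theta^\star$, all iterates lie within $(1+K_1)\delta$ of $\Theta^\star$. In particular, their margins are at least $1/2$. Their nearest points in $\mathcal C^\star$ and in each $\mathcal C_m$ lie in $\mathcal B_{R+1}(0)$.

Apply Lemma A.3 again from time $s$, with $w$ a point of $\mathcal C^\star$ nearest to $\bar\Theta_s$. The remaining length is at most $K_1d_s$, so $d_t\le(1+K_1)d_s$ for $t\ge s$. Inequality (10) supplies $K_2$, and Lemma C.1 finishes the proof. ∎

*Proof of Theorem 5.* By (F3), $\kappa\ge1$. We compare the iterates with an interior point, as is classical for convex projections (Gubin et al., 1967). We place that point at a depth comparable to the current error.

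Suppose $w\in\mathcal C^\star$, $\|w\|\le6R$ and $\|\bar\Theta_s-w\|\le\sigma$, where $0<\sigma\le2\delta$. Put $v=(1+\sigma/\|w\|)w$. Then

$$
\|\bar\Theta_s-v\|\le2\sigma,\qquad q(v)\ge1+\frac{r\sigma}{6R}.
$$

If $\|\bar\Theta_{t-1}-v\|\le2\sigma$, feasibility of $v$ gives $\|\bar\Theta_t-v\|\le4\sigma$. Provided $v$ and $\bar\Theta_t$ lie in the interior of $\mathcal B_{8\delta}(\Theta^\star)$, every $i$ with $q_i(\bar\Theta_t)=1$ satisfies

$$
\langle\nabla q_i(\bar\Theta_t),v-\bar\Theta_t\rangle\ge\frac{r\sigma}{6R}-8\beta\sigma^2\ge\frac{r\sigma}{12R}.
$$

Lemma A.4 then gives

$$
\|\bar\Theta_t-v\|^2\le\|\bar\Theta_{t-1}-v\|^2-\frac{r\sigma}{6R}A_t.
$$

By induction and summation,

$$
\sup_{t\ge s}\|\bar\Theta_t-v\|\le2\sigma,\qquad
\sum_{t>s}\|\bar\Theta_t-\bar\Theta_{t-1}\|\le G\sum_{t>s}A_t\le24\kappa\sigma. \tag{11}
$$

First take $s=0$, $w=\Theta^\star$ and $\sigma=\delta$. Every point used in the induction lies within $5\delta$ of $\Theta^\star$, so the proviso holds. We obtain $d_t\le2\delta$ and $\|\bar\Theta_t-\Theta^\star\|\le3\delta$ for all $t$.

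Next take any $s$. If $d_s=0$, the run is constant from then on. Otherwise take $\sigma=d_s$, and let $w$ be a nearest point of $\mathcal C^\star$. Then $\|w-\Theta^\star\|\le5\delta$, $\|w\|\le6R$ and $\|v-\Theta^\star\|\le7\delta$, so the proviso holds again. By (11), we may take $K_1=24\kappa$ and $K_3=2$.

Finally, $\|\bar\Theta_t\|\le4R$. If $q(\bar\Theta_t)\ge1/2$, (10) gives the error bound with $K_2=8\kappa$. Otherwise,

$$
d_t\le\frac{2R}r\le\frac{4R}r\big(1-q(\bar\Theta_t)\big)\le4\kappa\max_m d(\bar\Theta_t,\mathcal C_m).
$$

Lemma C.1 now gives $H=192\kappa^2$, with prefactor $2e\le6$. ∎

## Appendix D. Proofs for Section 4

*Proof of Corollary 6.* We first show that every projection run converges to a point of $\mathcal C^\star$. In case 1, this follows from Theorem 4 or Theorem 5.

In case 2, we use the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) applied to leaky-ReLU networks. Let $S_k=\sum_{t\le k}A_t$, with weights from Lemma A.4. By (F3),

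$$
\|\bar\Theta_t\|^2-\|\bar\Theta_{t-1}\|^2\le2\langle\bar\Theta_t-\bar\Theta_{t-1},\bar\Theta_t\rangle=2rA_t.
$$

Consequently,

$$
\gamma S_k\le\langle\bar\Theta_k-\bar\Theta_0,v\rangle\le\|\bar\Theta_0\|+\sqrt{\|\bar\Theta_0\|^2+2rS_k}.
$$

Thus $S_k$ and the iterates are bounded, and the run has finite length. Its limit lies in each closed set $\mathcal C_m$, since each is visited infinitely often.

Suppose the corollary fails. For each $j$, choose a run with $\lambda_j<1/j$ that violates its conclusion with $C=j$. Theorem 1 applies along a subsequence of these runs. Since $\mathcal L_m\le e^{-q}$, parts (c) and (d) contradict the violation for large $j$. ∎

It remains to verify the examples. Let $f(\mathbf x;\Theta)=\sum_l a_l\phi(\langle w_l,\mathbf x\rangle)$, with fixed $a\ne0$ and $\phi(s)=\max\{s,\mu s\}$ for some $\mu\in(0,1]$. Suppose $y_i\langle w^\star,\mathbf x_i\rangle\ge1$ for all $i$. Along the direction $(\operatorname{sign}(a_l)w^\star)_l$, every $q_i$ increases at rate at least $\mu\|a\|_1$. This bound passes to gradients, and hence to Clarke subgradients. Normalizing the direction gives case 2. A single unit with $\mu=1$ is the linear model.
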